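# Exact limits for compressed robust PCA with random outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Ha and Barber bounded the error of robust PCA when an $n\times d$ low-rank + sparse + noise matrix is observed only through a random compression $Y=(L+S+Z)C$ of size $n\times m$. We find the exact limit of improvement for estimating $LC$ and the column span of $L$ in a random model. In this model $L$ has fixed rank and Gaussian factors, $Z$ is Gaussian, the entries of $S$ are i.i.d., symmetric and subgaussian, and $n,d,m$ grow proportionally. For all but countably many compression ratios, the optimal error is asymptotically that of an outlier-free problem with an effective noise variance $\sigma_*^2$, obtained by minimizing an explicit function of one variable. This gives a sharp signal threshold below which every method fails. It also shows that the best error bound valid at all signal strengths is asymptotically $\frac dm\sigma_*^2r(n+m)$. For rare outliers of equal magnitude, $\sigma_*^2$ has an all-or-nothing transition as $m$ varies. We give an estimator attaining the limit, but do not show that it runs in polynomial time.

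## 1 Introduction

Robust principal component analysis extracts a low-rank matrix $L^\star\in\mathbb R^{n\times d}$ from data contaminated by sparse outliers $S^\star$ and noise $Z$ [1, 7]. Ha and Barber [10] studied this task when the data is first multiplied by a random matrix $C\in\mathbb R^{d\times m}$. The natural low-rank targets are then $P^\star=L^\star C$ and the column span of $L^\star$.

Suppose that $L^\star$ has rank $r$ and entries bounded by $\alpha_0$, each row has at most $s$ outliers, the noise variance is $\sigma^2$, and $m\gtrsim s\log(nd)$. Their convex program satisfies, with high probability,

$$\|\widehat P-P^\star\|_{\mathsf F}^2+\|\widehat S-S^\star\|_{\mathsf F}^2\lesssim\frac dm\Big(\sigma^2r(n+m)+(\sigma^2+\alpha_0^2)\,sn\log(nd)\Big).\tag{1}$$

This guarantee recovers the low-rank part by also recovering the outliers. It leaves open how much the outliers must cost when only the low-rank part is wanted. It also excludes a constant fraction of outliers in large dimensions.

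In this paper we answer both questions exactly, for Gaussian factors of fixed rank and $m\asymp n$:

- If the rows of $S^\star$ are i.i.d. and $s\log(ed/s)=o(m)$, the outliers cost nothing. For $P^\star$, the second term of (1) can be dropped, and the optimal constant in the first term is 1 (Proposition 1).
- If $m\asymp d$ and the entries of $S^\star$ are i.i.d., symmetric and subgaussian, the optimal error is obtained by replacing $\sigma^2$ with an explicit $\sigma_*^2$, for all but countably many limits of $m/d$. This is our main result (Theorem 2).
- For very large Gaussian outliers, $\sigma_*^2$ tends to $\sigma^2m/(m-s)$ if $m>s$ and diverges if $m<s$. For rare outliers of equal magnitude and total variance $b\sigma^2$, it falls abruptly from $(1+b)\sigma^2$ to $\sigma^2$ at $m=2s\log(d/s)/\log(1+b)$ (Theorem 3).

Other results on low-rank + sparse models give rates up to constants [1] or conditions for noiseless recovery [13]. Exact thresholds and risks are known for Gaussian noise [2, 6, 14]. For independent non-Gaussian entries, one applies the score function entrywise before PCA, and Fisher information replaces inverse variance [11, 12, 15]. Our estimator borrows this idea. Dependent noise has been studied when it is rotationally invariant [3, 8] or Gaussian with separable covariance [22].

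The closest result for compressed data is that of Yang, Liu, Dobriban and Woodruff [20]. They compute the performance of ordinary PCA after sketching, which is governed by the total variance of outliers and noise. To our knowledge, the optimum over all methods was not known. Compression spreads each outlier over a whole row, so the noise is neither entrywise independent nor, given $C$, rotationally invariant.

Our proof shows that the posterior mean lies in one eigenspace of a matrix of row-wise scores, and that these scores are asymptotically isotropic. Their variance comes from the replica formula for random linear estimation [4, 5, 16], which we use as a cited result. The transitions in Theorem 3 are counterparts of those found for sparse regression in [17, 19].

**Notation** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\mathsf F}$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. For $\Sigma\succeq0$, the matrix $\Sigma_{>K}$ is obtained by setting all eigenvalues at most $K$ to zero. Differential entropy is $\mathsf h$, binary entropy is $\mathsf H$, and $\mathsf N$ is an independent standard Gaussian variable. The score of a density $q$ is $-\nabla\log q$. In the proofs, implicit constants may depend on fixed model parameters.

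## 2 Problem and method

We observe $C$ and

$$Y=(L^\star+S^\star+Z)\,C,\qquad L^\star=\sqrt{\lambda/m}\;UV_0^\top.\tag{2}$$

Here $U\in\mathbb R^{n\times r}$ and $V_0\in\mathbb R^{d\times r}$ have i.i.d. $N(0,1)$ entries, $Z$ has i.i.d. $N(0,\sigma^2)$ entries, and $S^\star$ has i.i.d. rows. These matrices and $C$ are independent, and their laws are known. The parameters $r\geq1$ and $\lambda,\sigma>0$ are fixed, $m\le d$, and $m/n\to\gamma\in(0,\infty)$.

Let $\Pi_U$ be the projector onto the column span of $L^\star$. We study

$$\mathrm{Risk}=\inf_{\widehat P}\frac{\mathbb E\|\widehat P-P^\star\|_{\mathsf F}^2}{\mathbb E\|P^\star\|_{\mathsf F}^2},\qquad\mathrm{Overlap}=\sup_{\widehat\Pi}\frac1r\,\mathbb E\operatorname{tr}(\widehat\Pi\,\Pi_U),$$

where $\widehat P$ ranges over all estimators and $\widehat\Pi$ over all data-dependent orthogonal projectors of rank $r$.

### 2.1 Models for the compression matrix

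We allow both models of [10]. In the Gaussian model, $C$ has i.i.d. $N(0,1/m)$ entries. In the orthogonal model, $C$ is $\sqrt{d/m}$ times a uniformly random matrix with orthonormal columns.

Write $C=Q\Omega$ with $\Omega=(C^\top C)^{1/2}$. In both models $Q$ is uniform and independent of $\Omega$, and $\mathbb E\,\Omega^2=(d/m)I$. Then

$$X:=Y\Omega^{-1}=UV^\top+\Xi,\qquad P^\star=UV^\top\Omega.\tag{3}$$

Given $Q$, the matrix $V\in\mathbb R^{m\times r}$ has i.i.d. $N(0,\lambda/m)$ entries. The rows of $\Xi$ are i.i.d. copies of $\xi=\zeta+\sigma z$, where $\zeta=Q^\top S^\star_{1*}$ and $z\sim N(0,I_m)$ is independent of $\zeta$. Since $\Omega$ is independent of $(U,V,X,Q)$, Risk and Overlap are unchanged if we instead estimate $UV^\top$ from $(X,Q)$.

### 2.2 The estimator

Given an effective noise level $\sigma_*$, to be specified below, set

$$\ell=\frac\lambda{\sigma_*^2},\qquad\rho=(1+\ell)\Big(1+\frac\gamma\ell\Big),\qquad c_u=\frac{(1-\gamma/\ell^2)_+}{1+1/\ell},\qquad c_v=\frac{(1-\gamma/\ell^2)_+}{1+\gamma/\ell}.\tag{4}$$

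Let $\psi$ be the score of $\xi$ given $Q$, and let $J=\sigma_*^2\,\mathbb E[\psi(\xi)\psi(\xi)^\top\mid Q]$. Form the matrix $M$ with rows $\sigma_*\psi(X_{i*})$. If $\ell\le\sqrt\gamma$, take $\widehat P=0$ and any $\widehat\Pi$. Otherwise, fix a small $\eta>0$ and proceed as follows.

1. Let $T_1$ and $T_2$ be the empirical second-moment matrices of the first $\lfloor(1-\eta)n\rfloor$ rows of $M$ and of the remaining rows.
2. Let $\Pi_1$ be the spectral projector of $T_1$ for eigenvalues above the midpoint of $(1+\sqrt\gamma)^2$ and $\rho$.
3. Let $\widehat V$ contain the top $r$ orthonormal eigenvectors of $\Pi_1(T_2-J)\Pi_1$. Output

$$\widehat P=\frac{\sigma_*\ell c_v}{1+\ell}\,M\widehat V\widehat V^\top\Omega,\qquad\widehat\Pi=\text{a rank-}r\text{ projector whose range contains that of }M\widehat V.\tag{5}$$

## 3 Theoretical results

We start with a general result that does not involve a compression matrix. We then apply it to random compression, and finally evaluate it for specific outlier distributions. Proofs are in the Supplementary Materials.

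### 3.1 General result

Let $\xi=\zeta+\sigma z\in\mathbb R^m$, where $\zeta$ is any random vector independent of $z$. Abbreviate $\psi=\psi(\xi)$, and let $\Gamma=\operatorname{Cov}(z\mid\xi)$.

**Definition 1.** A sequence of such vectors has an *isotropic score at level* $\sigma_*>0$ if there are numbers $1\le K_m\le m^{1/5}$ with

$$K_m\sup_{\|B\|\le1}\mathbb E\big|\psi^\top B\psi-\sigma_*^{-2}\operatorname{tr}B\big|+\mathbb E\operatorname{tr}\Gamma_{>K_m}=o(m).\tag{6}$$

**Theorem 1.** *Consider (3) with $\Omega=I$, where the rows of $\Xi$ are i.i.d., independent of $(U,V)$, and have an isotropic score at level $\sigma_*$. Then*

$$\mathrm{Risk}\to1-c_uc_v,\qquad\mathrm{Overlap}\to c_u.\tag{7}$$

*The estimators (5) attain these values as $m\to\infty$ and then $\eta\to0$.*

### 3.2 Results for random compression

With few outliers, no assumption on their values is needed.

**Proposition 1.** *In model (2), suppose that the rows of $S^\star$ are drawn from any law on $s$-sparse vectors, where $s\log(ed/s)=o(m)$. Then the conclusions of Theorem 1 hold with $\sigma_*=\sigma$.*

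Now let the entries of $S^\star$ be i.i.d. copies of a fixed symmetric subgaussian variable $\mathsf S$, and let $m/d\to\delta\in(0,1)$. Define

$$\phi(t)=\mathsf h\big(\mathsf S+\sqrt{\sigma^2+t}\;\mathsf N\big)-\frac{1-\delta}2\log t,\qquad t_*\in\arg\min_{t>0}\phi(t),\qquad\sigma_*^2=\frac{\delta\,t_*}{1-\delta}.\tag{8}$$

A minimizer exists because $\phi\to\infty$ at $0$ and at $\infty$. The minimum value is concave in $\delta$, and each minimizer gives a supergradient $\frac12\log t_*$. Hence $t_*$ is unique for all but countably many $\delta$.

**Theorem 2.** *In this setting, under either compression model, suppose that $t_*$ is unique. Then the conclusions of Theorem 1 hold with $\sigma_*$ given by (8). In particular, the limiting overlap with the column span of $L^\star$ is positive if and only if*

$$\lambda>\sigma_*^2\sqrt\gamma.$$

*Remark* 1. We have $\mathbb E\|P^\star\|_{\mathsf F}^2=\frac dm\sigma_*^2rn\ell$. For $\ell\ge\sqrt\gamma$,

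$$\ell(1-c_uc_v)=\frac{(1+\gamma)\ell^3+3\gamma\ell^2-\gamma^2}{\ell(\ell+1)(\ell+\gamma)}.$$

This is at most $1+\gamma$ and tends to $1+\gamma$ as $\ell\to\infty$. For smaller $\ell$ the left side equals $\ell\le1+\gamma$. Thus, for every $\lambda$,

$$\inf_{\widehat P}\mathbb E\|\widehat P-P^\star\|_{\mathsf F}^2\le(1+o(1))\,\frac dm\,\sigma_*^2\,r(n+m),$$

and no constant smaller than $\sigma_*^2$ works for all $\lambda$. This is the optimal counterpart of (1) for $P^\star$ in our model.

*Remark* 2. Let $\mathcal J(t)$ be the Fisher information of $\mathsf S+\sqrt{\sigma^2+t}\,\mathsf N$. By de Bruijn's identity, $\phi'(t_*)=0$ means $\mathcal J(t_*)=(1-\delta)/t_*$. Equivalently,

$$\sigma_*^2=1/\mathcal J(t_*)-t_*.\tag{9}$$

As $\delta\to1$, Theorem 3(a) below gives $t_*\to0$, so $\sigma_*^2\to1/\mathcal J(0)$. This recovers the threshold for uncompressed data in [11].

### 3.3 Results for specific outlier distributions

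Let $\epsilon=\mathbb P(\mathsf S\ne0)\in(0,1)$, so that a row has about $s=\epsilon d$ outliers. Let $b=\mathbb E\,\mathsf S^2/\sigma^2$.

**Theorem 3.** *The following hold for any choice of minimizer in (8).*

*(a) We always have $\sigma^2\le\sigma_*^2\le(1+b)\sigma^2$. If $\delta>\epsilon$, then regardless of the size of the outliers,*

$$\sigma_*^2\le\frac{\delta}{\delta-\epsilon}\,\chi\,\sigma^2,\quad\text{where }\chi\ge1\text{ solves }\ \log\chi+\frac1\chi-1=\frac{2\mathsf H(\epsilon)}{(1-\delta)(\delta-\epsilon)}.$$

*(b) Suppose that nonzero outliers are $N(0,\mu^2)$. If $\delta>\epsilon$, then $\sigma_*^2\to\sigma^2\delta/(\delta-\epsilon)$ as $\mu\to\infty$. If $\delta<\epsilon$, then $\sigma_*^2\ge\mu^2(\epsilon-\delta)/(1-\delta)$.*

*(c) Suppose that nonzero outliers equal $\pm\sigma\sqrt{b/\epsilon}$ and that $\delta=\kappa\epsilon\log(1/\epsilon)$, with $b,\kappa>0$ fixed. As $\epsilon\to0$,*

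$$\sigma_*^2\to\begin{cases}(1+b)\sigma^2,&\kappa<2/\log(1+b),\\ \sigma^2,&\kappa>2/\log(1+b).\end{cases}$$

*Remark* 3. In (c), the limit in $\epsilon$ is taken after the limit in the dimensions. Below the transition, the outliers are as harmful to every estimator as dense Gaussian noise of the same variance. Above it, they are harmless. With $m=\kappa s\log(d/s)$, outliers can therefore inflate the optimal error bound by any factor below $e^{2/\kappa}$. So $m\gtrsim s\log(d/s)$ is necessary for a bound $O(\frac dm\sigma^2r(n+m))$ with a universal constant, even if $S^\star$ is of no interest.

## 4 Discussion

In the random model of Theorem 2, the joint effect of outliers and compression on low-rank recovery reduces to one number, which determines both the optimal risk and the recovery threshold. Unlike (1), our results are asymptotic and average-case, and they do not address estimation of $S^\star$. Evaluating $\psi$ amounts to computing a posterior mean in compressed sensing, so efficient algorithms may face a larger effective noise level. Determining that level, and allowing growing rank or adversarial outliers, remain open.

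## References

[1] A. Agarwal, S. Negahban, M. Wainwright. Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. *Ann. Statist.*, 2012.

[2] J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.

[3] J. Barbier, F. Camilli, M. Mondelli, M. Sáenz. Bayes-optimal limits in structured PCA, and how to reach them. arXiv:2210.01237.

[4] J. Barbier, M. Dia, N. Macris, F. Krzakala. The mutual information in random linear estimation. arXiv:1607.02335.

[5] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.

[6] F. Benaych-Georges, R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 2012.

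[7] E. Candès, X. Li, Y. Ma, J. Wright. Robust principal component analysis? *J. ACM*, 2011.

[8] Q. Chen, R. Skerk, J. Barbier, F. Camilli, J. Ma, H. Zhang. Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise. arXiv:2610.16797.

[9] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[10] W. Ha, R. F. Barber. Robust PCA with compressed data. *NIPS*, 2015.

[11] J. H. Jung, H. W. Chung, J. O. Lee. Detection of signal in the spiked rectangular models. arXiv:2104.13517.

[12] T. Lesieur, F. Krzakala, L. Zdeborová. MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. *Allerton*, 2015.

[13] M. Mardani, G. Mateos, G. Giannakis. Recovery of low-rank plus compressed sparse matrices with application to unveiling traffic anomalies. arXiv:1204.6537.

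[14] L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

[15] A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.*, 2018.

[16] G. Reeves, H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory*, 2019.

[17] G. Reeves, J. Xu, I. Zadik. All-or-nothing phenomena: from single-letter to high dimensions. *CAMSAP*, 2019.

[18] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[19] Y. Wu, S. Verdú. Optimal phase transitions in compressed sensing. *IEEE Trans. Inf. Theory*, 2012.

[20] F. Yang, S. Liu, E. Dobriban, D. Woodruff. How to reduce dimension with PCA and random projections? arXiv:2005.00511.

[21] P. Yaskov. A short proof of the Marchenko–Pastur theorem. *C. R. Math.*, 2016.

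[22] Y. Zhang, M. Mondelli. Matrix denoising with doubly heteroscedastic noise: fundamental limits and optimal spectral methods. arXiv:2405.13912.

# Supplementary materials

## A Proofs of theorems

### A.1 Proof of Theorem 1

**Linearizing the score** Dividing $X$ by $\sigma_*$, we may assume $\sigma_*=1$ and $\lambda=\ell$. Let $\xi_i,u_i,g_i$ be the rows of $\Xi,U,M$, and let $\Psi$ have rows $\psi(\xi_i)$. Then

$$M=\Psi+UV^\top+\mathcal E,\qquad\text{where }\mathcal E\text{ has rows }e_i=\psi(\xi_i+Vu_i)-\psi(\xi_i)-Vu_i.$$

**Lemma 1.** *For every $k\ge1$, we have $\mathbb E\sup_{\|w\|=1}\mathbb E[|w^\top e_1|^k\mid V]\to0$, and $\|M\|/\sqrt n$ and $\|\Psi\|/\sqrt n$ are bounded in $L^k$. Given $V$, the $g_i$ are i.i.d. with subgaussian norm $O(1+\|V\|)$.*

Consequently, in probability,

$$\frac{\|\mathcal EV\|_{\mathsf F}}{\sqrt n}\to0,\qquad\frac{\|\mathcal E^\top U\|_{\mathsf F}}n\to0,\qquad\big\|\mathbb E[g_1g_1^\top\mid V]-J-VV^\top\big\|\to0.\tag{10}$$

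The first and third statements follow directly from the case $k=2$. For the second, condition on $V$ and view $\mathcal E^\top U/n$ as an average of the i.i.d. matrices $e_iu_i^\top$. Its mean vanishes asymptotically by Cauchy–Schwarz. Its total variance is at most a constant times $(m/n)\sup_w\mathbb E[(w^\top e_1)^4\mid V]^{1/2}$.

Put $\bar M=M/\sqrt n$ and $T=\bar M^\top\bar M$. Note that $\rho\ge(1+\sqrt\gamma)^2$ for every $\ell$.

**Lemma 2.** *The empirical spectral distribution of $T$ converges in probability to the Marchenko–Pastur law with right edge $(1+\sqrt\gamma)^2$. There is a probability measure $\nu$ such that*

$$V^\top\mathbf 1_{[a,\infty)}(T)\,V\to\ell\,\nu([a,\infty))\,I_r$$

*in probability whenever $a$ is not an atom of $\nu$. On $[(1+\sqrt\gamma)^2,\infty)$, the measure $\nu$ equals $c_v$ times the point mass at $\rho$.*

**Posterior identities** Write $\langle\cdot\rangle=\mathbb E[\cdot\mid X]$, and set

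$$\bar W=\langle VV^\top\rangle,\qquad\bar P=\langle UV^\top\rangle/\sqrt n,\qquad\bar G=\langle UU^\top\rangle/n.$$

We use $\approx$ when the Frobenius norm of the difference tends to zero in probability. All such differences below are bounded in every $L^k$. The convergence therefore also holds in $L^2$ and is preserved by $\langle\cdot\rangle$.

If $q$ is the density of $\xi$, the posterior density is proportional to

$$\exp\Big(-\tfrac12\|U\|_{\mathsf F}^2-\tfrac m{2\ell}\|V\|_{\mathsf F}^2\Big)\prod_iq(X_{i*}-Vu_i).$$

Both $q$ and $\nabla q$ are bounded, so integration by parts in $V$ and in $U$ gives

$$\big\langle(\tfrac m\ell V-\Psi^\top U)V^\top\big\rangle=rI_m,\qquad\big\langle(U-\Psi V)V^\top\big\rangle=0,\qquad\big\langle(U-\Psi V)U^\top\big\rangle=rI_n.$$

Divide these by $n$, $\sqrt n$ and $n$ respectively, and substitute $\Psi=M-UV^\top-\mathcal E$. By (10), together with $U^\top U/n\to I_r$ and $V^\top V\to\ell I_r$,

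$$(1+\gamma/\ell)\bar W\approx\bar M^\top\bar P,\qquad(1+\ell)\bar P\approx\bar M\bar W,\qquad(1+\ell)\bar G\approx\bar M\bar P^\top.\tag{11}$$

The first two relations combine to give

$$T\bar W\approx\rho\bar W.\tag{12}$$

**Lower bound** Let $a<\rho$ be a non-atom of $\nu$, and let $\Pi=\mathbf 1_{[a,\infty)}(T)$. We have $\|(I-\Pi)\bar W\|_{\mathsf F}\le\|(T-\rho I)\bar W\|_{\mathsf F}/(\rho-a)$. Since $\bar W$ is symmetric, (12) gives

$$\bar W\approx\Pi\bar W\Pi=\langle\Pi VV^\top\Pi\rangle.$$

By Jensen's inequality and Lemma 2, $\limsup\mathbb E\|\bar W\|_{\mathsf F}^2\le r\ell^2\nu([a,\infty))^2$. Letting $a\uparrow\rho$,

$$\limsup\mathbb E\|\bar W\|_{\mathsf F}^2\le r\ell^2c_v^2.\tag{13}$$

If $\ell\le\sqrt\gamma$, then $\bar W,\bar P,\bar G\approx0$. As $\Pi_U\approx UU^\top/n$, this proves the theorem in that case.

**Attaining the bound** Suppose that $\ell>\sqrt\gamma$. Let $c_v'$ be $c_v$ with $\gamma/(1-\eta)$ in place of $\gamma$. For small $\eta$, Lemma 2 applied to the first block gives $\operatorname{rank}\Pi_1=o(m)$ and $V^\top\Pi_1V\to\ell c_v'I_r$ in probability.

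The empirical second-moment matrix of $N$ i.i.d. uniformly subgaussian vectors in dimension $o(N)$ is consistent in spectral norm [18, Remark 5.40]. Apply this to the second block, conditionally on $V$ and the first block. By Lemma 1 and (10),

$$\|\Pi_1(T_2-J)\Pi_1-\Pi_1VV^\top\Pi_1\|\to0.$$

Thus $\widehat V\widehat V^\top\approx\Pi_1VV^\top\Pi_1/(\ell c_v')$, and so $\mathbb E\operatorname{tr}(\widehat V\widehat V^\top\bar W)=\mathbb E\|\widehat V^\top V\|_{\mathsf F}^2\to r\ell c_v'$. Expanding the square and using (13),

$$\limsup\mathbb E\|\bar W-\ell c_v\widehat V\widehat V^\top\|_{\mathsf F}^2\le2r\ell^2c_v(c_v-c_v').$$

From now on, take limits first in $m$ and then as $\eta\to0$. We obtain $\bar W\approx\ell c_v\widehat V\widehat V^\top$, and (12) gives $\widehat V^\top T\widehat V\to\rho I_r$. Using (11) and the identity $c_u=\ell c_v\rho/(1+\ell)^2$,

$$\bar P\approx\frac{\ell c_v}{1+\ell}\bar M\widehat V\widehat V^\top,\qquad\mathbb E\|\bar P\|_{\mathsf F}^2\to r\ell c_uc_v,\qquad\bar G\approx c_u\widehat\Pi.$$

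The posterior mean is optimal, so $\mathrm{Risk}=1-\mathbb E\|\bar P\|_{\mathsf F}^2/(r\ell)\to1-c_uc_v$, and (5) attains this value. Any data-dependent rank-$r$ projector $\Pi'$ satisfies

$$\mathbb E\operatorname{tr}(\Pi'\Pi_U)=c_u\,\mathbb E\operatorname{tr}(\Pi'\widehat\Pi)+o(1)\le rc_u+o(1),$$

with equality for $\Pi'=\widehat\Pi$. ∎

### A.2 Proof of Proposition 1

Fix $Q$. The vector $\zeta$ lies in a union of $\binom ds$ subspaces of dimension at most $s$. Let $\widehat\zeta$ be a nearest point to $\xi$ in this union. The basic inequality for least squares gives $\|\widehat\zeta-\zeta\|\le2\sigma\max_F\|\mathcal P_Fz\|$, where $\mathcal P_F$ projects onto a sum $F$ of two of these subspaces. A chi-squared tail bound and a union bound yield

$$\mathbb E\operatorname{tr}\Gamma\le\sigma^{-2}\,\mathbb E\|\widehat\zeta-\zeta\|^2\lesssim s\log(ed/s)=o(m).$$

Since $\sigma\psi=\mathbb E[z\mid\xi]$, we have $\mathbb E\|\sigma\psi-z\|^2=\mathbb E\operatorname{tr}\Gamma=o(m)$. Hence (6) holds with $K_m=1$ and $\sigma_*=\sigma$, for every sequence of matrices $Q$. Apply Theorem 1 and bounded convergence. ∎

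### A.3 Proof of Theorem 2

We verify (6) on average over $Q$. The law of $Q$ is the same in both models, so we use the Gaussian one. Put $A=C^\top=\Omega Q^\top$, and write $\mathbb E_A$ for expectation given $A$. Let $x\in\mathbb R^d$ have i.i.d. entries distributed as $\mathsf S+\sigma\mathsf N$, so that $\xi=Q^\top x$. For $\Delta\ge0$, let $y_\Delta$ be $Ax$ plus independent $N(0,\Delta I_m)$ noise. Let $\psi_\Delta$ be its score given $A$, evaluated at $y_\Delta$.

**The replica formula** Let $\mathcal I(q)=I(x_1;\sqrt q\,x_1+\mathsf N)$. For a nondegenerate i.i.d. prior with finite third moment and for $\Delta>0$, Theorem 1 of [5], specialized to the linear channel, states that

$$\frac1dI(x;y_\Delta\mid A)\to\inf_{0\le E\le\mathbb Ex_1^2}\ \sup_{q\ge0}\Big\{\mathcal I(q)-\frac{qE}2+\frac\delta2\log\Big(1+\frac E{\delta\Delta}\Big)\Big\}.$$

The last term equals $\min_{t>0}\{\frac E{2t}+\frac\delta2(\frac\Delta t-1-\log\frac\Delta t)\}$. Substitute this and minimize over $E$ first, using concavity of $\mathcal I$. In terms of entropy, the result is

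$$\frac1d\mathsf h(y_\Delta\mid A)\to k_\delta+\min_{t>0}\Big\{\phi(t)+\frac{\delta\Delta}{2t}\Big\},\tag{14}$$

where $k_\delta$ depends only on $\delta$. By concavity in $\Delta$, the minimizer $t_\Delta$ is unique outside a countable set. We use only such $\Delta$. Uniqueness of $t_*$ implies $t_\Delta\to t_*$ as $\Delta\to0$.

**Lemma 3.** *We have $\mathbb E\|\psi\|^2/m\to\sigma_*^{-2}$ and $\lim_{K\to\infty}\limsup_m\mathbb E\operatorname{tr}\Gamma_{>K}/m=0$.*

**Lemma 4.** *For each such $\Delta>0$, we have $\mathbb E\|\psi_\Delta\|^2/m\to1/t_\Delta$. Moreover, there is a bounded deterministic sequence $c_d\ge0$ with*

$$\mathbb E\sup_{\|B\|\le1}\mathbb E_A\Big|\psi_\Delta^\top B\psi_\Delta-\operatorname{tr}\big[B(\Delta I+c_d\Omega^2)^{-1}\big]\Big|=o(m).$$

**Removing the added noise** The spectrum of $\Omega^2=AA^\top$ converges to a scaled Marchenko–Pastur law $\pi$. This law has compact support in $(0,\infty)$, and $\int v^{-1}d\pi(v)=\delta/(1-\delta)$. Also, $\|\Omega\|$ is bounded in every $L^k$.

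Taking $B=I$ in Lemma 4 shows that $c_d$ converges to the solution $c(\Delta)$ of

$$\int\frac{d\pi(v)}{\Delta+c(\Delta)v}=\frac1{t_\Delta}.$$

Hence $c(\Delta)\to\delta t_*/(1-\delta)=\sigma_*^2$ as $\Delta\to0$. It follows that $v/(\Delta+c(\Delta)v)\to\sigma_*^{-2}$ uniformly on the support of $\pi$. Applying Lemma 4 to $\Omega B\Omega$, we get

$$\lim_{\Delta\to0}\limsup_m\frac1m\,\mathbb E\sup_{\|B\|\le1}\mathbb E_A\big|(\Omega\psi_\Delta)^\top B(\Omega\psi_\Delta)-\sigma_*^{-2}\operatorname{tr}B\big|=0.\tag{15}$$

The score of $Ax=\Omega\xi$ is $\Omega^{-1}\psi$. The score of an independent sum is the conditional expectation of the score of a summand, so $\Omega\psi_\Delta=\mathbb E[\psi\mid y_\Delta,A]$. Therefore

$$\mathbb E\|\psi-\Omega\psi_\Delta\|^2=\mathbb E\|\psi\|^2-\mathbb E\|\Omega\psi_\Delta\|^2.$$

By Lemma 3 and (15) with $B=I$, this difference divided by $m$ vanishes in the same double limit. By Cauchy–Schwarz, (15) then holds with $\psi$ in place of $\Omega\psi_\Delta$.

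Let $K_m\to\infty$ slowly enough. By the above and Lemma 3, the left side of (6), computed given $Q$, has expectation $o(m)$. Every subsequence thus has a further subsequence along which (6) holds almost surely. Theorem 1 and bounded convergence complete the proof. ∎

### A.4 Proof of Theorem 3

By scaling, take $\sigma=1$. Conditioning on whether $\mathsf S=0$ gives, up to an additive constant,

$$\phi(t)=\phi_0(t)+\epsilon\,h_1(t)+i(t),\qquad\phi_0(t)=\frac{1-\epsilon}2\log(1+t)-\frac{1-\delta}2\log t.$$

Here $h_1(t)$ is the entropy of $\mathsf S+\sqrt{1+t}\,\mathsf N$ given $\mathsf S\ne0$, which is nondecreasing. The term $i(t)\in[0,\mathsf H(\epsilon)]$ is the mutual information between this variable and $\mathbf 1_{\mathsf S\ne0}$, which is nonincreasing.

**(a)** The first claim follows from (9) and the standard bounds $(1+b+t)^{-1}\le\mathcal J(t)\le(1+t)^{-1}$.

If $\delta>\epsilon$, then $\phi_0$ has the unique minimizer $t_0=(1-\delta)/(\delta-\epsilon)$. There is nothing to prove if $t_*\le t_0$. Otherwise, $\phi(t_*)\le\phi(t_0)$ implies $\phi_0(t_*)-\phi_0(t_0)\le\mathsf H(\epsilon)$. For $t\ge t_0$ we have $t/(1+t)\ge1-\delta$, so

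$$2t\phi_0'(t)=\frac{(\delta-\epsilon)(t-t_0)}{1+t}\ge(\delta-\epsilon)(1-\delta)\Big(1-\frac{t_0}t\Big).$$

Integrating against $dt/t$ gives $t_*/t_0\le\chi$.

**(b)** Here $h_1(t)=\frac12\log(1+(1+t)/\mu^2)$ up to a constant. If $\delta>\epsilon$, part (a) confines $t_*$ to a compact subset of $(0,\infty)$ that does not depend on $\mu$. On this set, $h_1\to0$ and $i\to\mathsf H(\epsilon)$ uniformly as $\mu\to\infty$. Hence $t_*\to t_0$.

If $\delta<\epsilon$, use $0=2t_*\phi'(t_*)\le\delta-\epsilon+\epsilon t_*/(t_*+\mu^2)$. This rearranges to $\delta t_*\ge(\epsilon-\delta)\mu^2$.

**(c)** Let $f(q)=\frac2\delta I(\mathsf S;\sqrt{\delta q}\,\mathsf S+\mathsf N)$. We claim that $f(q)\to\min\{bq,2/\kappa\}$ locally uniformly.

The entropy of $\mathsf S$ gives $f\le2/\kappa+o(1)$. Suppose that $bq<2/\kappa$. The nonzero values of $\sqrt{\delta q}\,\mathsf S$ are $\pm a$, with $a^2=\kappa bq\log(1/\epsilon)$. Given $\mathsf S\ne0$, the posterior odds of $\mathsf S\ne0$ are at most $\frac\epsilon{1-\epsilon}e^{a^2/2+a|\mathsf N|}$, which tends to zero in probability. The minimum mean squared error therefore tends to $b$. This error equals $f'(q)$ by the I-MMSE identity [9], so $f(q)\to bq$ in this range. Monotonicity gives the rest of the claim.

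Now write $t=(1-\delta)v/\delta$. By (a), it suffices to consider $v\in[1,1+b]$. Up to additive constants, uniformly on this interval,

$$\frac2\delta\phi(t)=f\Big(\frac1{\delta(1+t)}\Big)+\frac1\delta\log\Big(1+\frac1t\Big)+\log v\ \to\ \min\Big\{\frac{1+b}v+\log v,\ \frac2\kappa+\frac1v+\log v\Big\}.$$

The first branch has minimum $1+\log(1+b)$ at $v=1+b$. The second has minimum $1+2/\kappa$ at $v=1$. Comparing the two proves (c). ∎

## B Proofs of lemmas

### B.1 Proof of Lemma 1 (linearization)

**Moment bounds** Differentiating the Gaussian convolution gives $\psi=\mathbb E[z\mid\xi]/\sigma$ and $H:=\nabla\psi=(I-\Gamma)/\sigma^2$. In particular, $w^\top\psi$ is $\sigma^{-2}$-subgaussian for unit $w$. Also $\mathbb E\Gamma\preceq I$. A Gaussian change of measure and Cauchy–Schwarz give, for fixed $h$,

$$\mathbb E|f(\xi+h)|\le e^{\|h\|^2/2\sigma^2}\big(\mathbb Ef(\xi)^2\big)^{1/2}.\tag{16}$$

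Thus $\mathbb P(|w^\top\psi(\xi+h)|>t)\le\sqrt2\exp(\|h\|^2/2\sigma^2-\sigma^2t^2/4)$, so this variable has $L^k$ norm $O(\sqrt k+\|h\|)$. Taking $h=Vu_1$ proves the subgaussian claim.

A $1/4$-net argument gives $\mathbb P(\|\Psi\|>t)\le2\cdot9^{n+m}e^{-\sigma^2t^2/8}$. Apply (16) to the whole matrix $\Xi$, with shift $UV^\top$. Given $(U,V)$, the $L^k$ norm of $\|M\|$ is then $O(\sqrt{n+k}+\|UV^\top\|_{\mathsf F})$. This proves both norm bounds.

**The Hessian in a random direction** Define the seminorm

$$\omega(h)=\sup_{\|w\|=1}\mathbb E_\xi|w^\top(H-I)h|.$$

We show that $\mathbb E\,\omega(h)\to0$ for $h\sim N(0,I/m)$. Put $K=K_m$ and $\Theta=H-I+\Gamma_{>K}/\sigma^2$, and let $\Theta'$ be an independent copy of $\Theta$. Then $\|\Theta\|\lesssim K$. The matrix absolute value $|\Theta|$ is at most a constant times $I+\Gamma$, so $\|\mathbb E|\Theta|\|\lesssim1$.

For fixed $B$,

$$\operatorname{tr}(BH)-\psi^\top B\psi=\sigma^{-2}\big(\operatorname{tr}B-\mathbb E[z^\top Bz\mid\xi]\big),$$

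which has $L^1$ norm $O(\sqrt m\,\|B\|)$. Taking $B=\Theta'$ and using (6), we get $\mathbb E|\operatorname{tr}((H-I)\Theta')|=o(m)$. By independence,

$$\mathbb E|\operatorname{tr}(\Gamma_{>K}\Theta')|\le\operatorname{tr}\big(\mathbb E\Gamma_{>K}\,\mathbb E|\Theta'|\big)=o(m).$$

Hence $\mathbb E|\operatorname{tr}(\Theta\Theta')|=o(m)$, and

$$\mathbb E|h^\top\Theta\Theta'h|\le\mathbb E|\operatorname{tr}(\Theta\Theta')|/m+O(K^2/\sqrt m)\to0.$$

Now fix $h$ and a unit vector $w$, and let $\varsigma=\operatorname{sign}(w^\top\Theta h)$. Then

$$\big(\mathbb E|w^\top\Theta h|\big)^2\le\|\mathbb E[\varsigma\Theta h]\|^2\le\mathbb E|h^\top\Theta\Theta'h|,\qquad\big(\mathbb E|w^\top\Gamma_{>K}h|\big)^2\le h^\top(\mathbb E\Gamma_{>K})h.$$

Both bounds are free of $w$ and vanish on average over $h$. So $\mathbb E\,\omega(h)\to0$.

**Conclusion** Let $h=Vu_1$. Then $\omega(h)\to0$ in probability, and $e_1=\int_0^1(H(\xi_1+th)-I)h\,dt$. Since $w^\top\Gamma h$ is a conditional covariance of two Gaussian variables, $w^\top(H-I)h$ has $L^4$ norm $O(\|h\|)$ given $h$. By (16) and the interpolation inequality $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$,

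$$\sup_w\mathbb E_\xi|w^\top e_1|\lesssim e^{\|h\|^2/2\sigma^2}\|h\|^{2/3}\omega(h)^{1/3}\to0$$

in probability. The moment bounds give $\sup_w\mathbb E_\xi|w^\top e_1|^k\lesssim(1+\|h\|)^k$ for each $k$. By interpolation this supremum also tends to zero in probability, and by uniform integrability it does so in mean. ∎

### B.2 Proof of Lemma 2 (spectral measure)

By (6), $\|J-I\|_*=o(m)$. Since $\|J\|\le\sigma^{-2}$, it follows that $\|(J-I)V\|\to0$ in probability. Passing to subsequences, we may condition on $V$ and treat as deterministic this limit, the limit $V^\top V\to\ell I_r$, and the limit in Lemma 1 with $k=4$.

We have $\mathbb E\|g_1-\psi(\xi_1)\|^2=o(m)$. So (6) gives $(g_1^\top Bg_1-\operatorname{tr}B)/m\to0$ in probability, uniformly over complex $B$ of bounded norm. For i.i.d. rows, this condition implies the Marchenko–Pastur law [21].

The rest is a standard leave-one-out computation. Fix $\theta$ with $\operatorname{Im}\theta>0$. Let $R=(T-\theta I)^{-1}$, and let $R_1$ be the same resolvent with row 1 omitted. Then $Rg_1=\beta_1R_1g_1$, where

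$$\beta_1=(1+g_1^\top R_1g_1/n)^{-1},\qquad|\beta_1|\le|\theta|/\operatorname{Im}\theta.$$

By the preceding paragraph, $\beta_1\to\beta=(1+\gamma\mathsf m(\theta))^{-1}$ in probability, where $\mathsf m$ is the Marchenko–Pastur Stieltjes transform. Its defining equation is equivalent to $\theta=\beta+\gamma\beta/(\beta-1)$.

Let $v=Vw$ for a fixed unit vector $w\in\mathbb R^r$. The difference $v^\top(R_1-R)v=\beta_1(v^\top R_1g_1)^2/n$ has $L^2$ norm $O(1/n)$. By Efron–Stein, $\operatorname{Var}(v^\top Rv)=O(1/n)$. By (10), $\mathbb E[g_1g_1^\top]v=(1+\ell)v+o(1)$. Therefore

$$\|v\|^2+\theta\,\mathbb E\,v^\top Rv=\mathbb E\,v^\top RTv=\mathbb E[\beta_1v^\top R_1g_1g_1^\top v]=\beta(1+\ell)\,\mathbb E\,v^\top Rv+o(1).$$

It follows that

$$\frac{v^\top Rv}\ell\to\frac1{(1+\ell)\beta-\theta}=\frac1{\beta\,(\ell-\gamma/(\beta-1))}.$$

The limit behaves like $-1/\theta$ at infinity, so it is the Stieltjes transform of a probability measure $\nu$. Weak convergence of the spectral measures and polarization in $w$ give the matrix limit.

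As real $\theta$ increases from $(1+\sqrt\gamma)^2$ to infinity, $\beta$ decreases from $1+\sqrt\gamma$ to $1$. On this interval the transform is real analytic, apart from a possible pole at $\beta=1+\gamma/\ell$. The pole is present exactly when $\ell>\sqrt\gamma$, and it lies at $\theta=\rho$. From $d\theta/d\beta=1-\gamma/(\beta-1)^2$, its mass is $c_v$. At the edge the transform grows at most like an inverse square root, so there is no atom there. ∎

### B.3 Proof of Lemma 3 (Fisher information)

By de Bruijn's identity and concavity of entropy under the heat flow,

$$0\le\mathsf h(y_\Delta\mid A)-\mathsf h(y_0\mid A)\le\frac\Delta2\,\mathbb E\|\Omega^{-1}\psi\|^2\le\frac\Delta{2\sigma^2}\,\mathbb E\operatorname{tr}\Omega^{-2}=O(\Delta d).$$

So (14) also holds at $\Delta=0$, for every $\sigma>0$.

Now $\mathsf h(y_0\mid A)=\mathsf h(\xi\mid A)+\mathbb E\log\det\Omega$ is concave in $\sigma^2$, with derivative $\frac12\mathbb E\|\psi\|^2$. Since $t_*$ is unique, the envelope theorem shows that the limit (14) is differentiable at the given $\sigma^2$, with derivative $\frac12\mathcal J(t_*)=\delta/(2\sigma_*^2)$. Derivatives of concave functions converge wherever the limit is differentiable. This proves the first claim.

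For the second, we use a general fact. Suppose that a vector with conditional covariance $\Sigma$ is observed again in independent Gaussian noise of precision $\tau$. By comparison with the best linear estimator, its mean squared error falls by at least

$$\mathbb E\operatorname{tr}\big[\tau\Sigma^2(I+\tau\Sigma)^{-1}\big]\ge\tfrac12\,\mathbb E\operatorname{tr}\Sigma_{>1/\tau}.\tag{17}$$

Apply this to $\zeta$, with $\Sigma=\sigma^2\Gamma$ and $\tau=1/(K\sigma^2)$. The extra observation is equivalent to lowering the noise variance to $\sigma^2K/(K+1)$. At noise variance $\sigma^2$, the error equals $m\sigma^2-\sigma^4\mathbb E\|\psi\|^2$. The one-sided derivatives of a concave function are continuous at a point of differentiability. Hence the fall in error, divided by $m$, vanishes as $m\to\infty$ and then $K\to\infty$. Now use (17). ∎

### B.4 Proof of Lemma 4 (isotropy)

Rescaling $x$, assume $\Delta=1$. In this subsection we write $y=Ax+z$, with $z$ a fresh standard Gaussian vector.

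**Weak side information** We use the familiar device of a vanishing Gaussian side channel, as in [5]. Let $D$ be an independent Gaussian observation of $x$ with precision $\tau$, and let $\Sigma=\operatorname{Cov}(x\mid y,D,A)$. Put $\tau'=d^{-1/4}$. Let $\mathcal D(A)\ge0$ be the fall in $\mathbb E_A\operatorname{tr}\Sigma$ when $\tau$ is raised to $\tau+\tau'$. The total error is $O(d)$, so by the pigeonhole principle there is a deterministic $\tau\le d^{-1/8}$ with $\mathbb E\mathcal D=O(d^{7/8})$. Fix this sequence of values of $\tau$.

Let $\tilde\psi=\mathbb E[z\mid y,D,A]$. Since $I(x;D)=o(d)$, both $\mathsf h(y_\Delta\mid A)/d$ and $\mathsf h(y_\Delta\mid D,A)/d$ have the limit (14) for all $\Delta>0$. They are concave in $\Delta$, and the limit has derivative $\delta/(2t_1)$ at $\Delta=1$. By de Bruijn's identity, both $\mathbb E\|\psi_1\|^2/m$ and $\mathbb E\|\tilde\psi\|^2/m$ tend to $1/t_1$. As $\psi_1=\mathbb E[\tilde\psi\mid y,A]$, we get $\mathbb E\|\tilde\psi-\psi_1\|^2=o(m)$. It therefore suffices to prove the second assertion for $\tilde\psi$.

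**Concentration of bilinear forms** Let $x^{(0)}=x$, and let $x^{(1)},x^{(2)}$ be independent posterior draws given $(y,D,A)$. Put $z^{(l)}=y-Ax^{(l)}$. The pairs $(x^{(l)},z^{(l)})$ are exchangeable given $A$. Define

$$\varpi(A)=\frac1d\sup\operatorname{Var}_A(v^\top Bv')^{1/2},$$

where the supremum is over $\|B\|\le1$ and over $v,v'$ among these six vectors. Their marginal laws do not depend on $A$, so $\varpi$ is bounded. We claim that $\varpi\to0$ in probability. To prove this we may assume $\|A\|=O(1)$.

First, let $A'$ have bounded norm and $O(d)$ rows, let $z'$ be standard Gaussian, and let $f$ be the log-density of $y'=A'x+z'$. Then

$$\operatorname{Var}f(y')=O(d).\tag{18}$$

Indeed, $\nabla f=-\mathbb E[z'\mid y']$ and $\nabla^2f\succeq-I$, so $f(y')-f(y'+h)\le|h^\top\mathbb E[z'\mid y']|+\|h\|^2/2$. Resampling one coordinate of $(x,z')$ shifts $y'$ by a subgaussian multiple of a fixed bounded vector. The one-sided Efron–Stein inequality now gives (18).

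Fix $0\preceq B\preceq I$. Add an observation of $\sqrt{\tau'}B^{1/2}x$ in standard Gaussian noise. Let $\iota(y,D)$ be its mutual information with $x$ under the posterior. Up to a constant, $\iota$ is a conditional expectation of a difference of two log-densities of the type in (18). So $\operatorname{Var}_A\iota=O(d)$.

By the I-MMSE identity, $\operatorname{tr}(B\Sigma)-2\iota/\tau'$ is nonnegative. Its mean is at most $\mathcal D$, because $B\preceq I$ and the added observation is a degraded version of an observation of $x$ with precision $\tau'$. Hence

$$\mathbb E_A\big|\operatorname{tr}(B\Sigma)-\mathbb E_A\operatorname{tr}(B\Sigma)\big|\le2\mathcal D+O(d^{3/4}).$$

Let $\hat x$ be the posterior mean. Then $\hat x^\top B\hat x=\mathbb E[x^\top Bx\mid y,D,A]-\operatorname{tr}(B\Sigma)$, and $\operatorname{Var}(x^\top Bx)=O(d)$. So the same bound holds for $\hat x^\top B\hat x$. Up to a factor of 2, it extends to all $\|B\|\le1$ by splitting the symmetric part of $B$ into positive and negative parts.

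By (17), $\mathbb E_A\|\Sigma\|\le d^{1/4}+2\mathcal D$. Conditioning on $(y,D)$ gives

$$\mathbb E_A|x^{(0)\top}Bx^{(1)}-\hat x^\top B\hat x|\lesssim(d\,\mathbb E_A\|\Sigma\|)^{1/2}.$$

Thus $x^{(0)\top}Bx^{(1)}/d$ concentrates in $L^1$, uniformly in $B$. Bounded fourth moments upgrade this to $L^2$. After substituting $z^{(l)}=y-Ax^{(l)}$, every other form is a sum of at most four terms, each distributed as a form of this type or as a quadratic form in the independent coordinates of $(x,z)$. This proves the claim.

As a consequence, any scalar random variable $f$ decouples from these forms:

$$\big\|\mathbb E_A[fvv'^\top]-\mathbb E_Af\;\mathbb E_A[vv'^\top]\big\|_{\mathsf F}^2\lesssim d\,\varpi\,\mathbb E_Af^2.\tag{19}$$

To see this, note that the matrix on the left has spectral norm $O((\mathbb E_Af^2)^{1/2})$ by Cauchy–Schwarz. By duality, its nuclear norm is at most $d\varpi(\mathbb E_Af^2)^{1/2}$. The product of these two norms bounds the squared Frobenius norm.

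**Differentiating in the compression matrix** Set

$$\tilde J=\mathbb E_A[z^{(0)}z^{(1)\top}]=\mathbb E_A[\tilde\psi\tilde\psi^\top],\qquad G=\mathbb E_A[z^{(0)}x^{(1)\top}].$$

Then $0\preceq\tilde J\preceq I$ and $\|G\|=O(1)$. From $\mathbb E_A[z^{(0)}y^\top]=I$ and $y=Ax^{(1)}+z^{(1)}$,

$$\tilde J+GA^\top=I.\tag{20}$$

We will show that $G$ is nearly proportional to $\tilde JA$. For a polynomial $f$ in $(x^{(0)},z^{(0)},x^{(1)},A)$, differentiating the posterior weight and its normalizing constant gives

$$\nabla_A\mathbb E_Af=\mathbb E_A[\nabla_Af]+\mathbb E_A[f\Lambda],\qquad\Lambda=z^{(1)}(x^{(1)}-x^{(0)})^\top-z^{(2)}(x^{(2)}-x^{(0)})^\top.\tag{21}$$

By exchangeability, $\mathbb E_A\Lambda=0$.

Let $a$ and $F$ be the first columns of $A$ and $G$, and write $p_l=x_1^{(l)}$. Define

$$\mathsf e=\mathbb E_A[p_0^2-p_0p_1],\qquad\mathsf k=a^\top F=\mathbb E_A[(a^\top z^{(0)})p_1].$$

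By (19) and (21), the gradients of $\mathsf e$ and $\mathsf k$ in $A$ have expected squared Frobenius norm $o(d)$. The entries of $A$ have variance $1/m$, so the Gaussian Poincaré inequality gives $\operatorname{Var}\mathsf e\to0$ and $\operatorname{Var}\mathsf k\to0$. Let $\bar e$ and $\bar k$ be their means. Then $0\le\bar e=O(1)$. By (20) and symmetry among the columns, $\bar k=\mathbb E\operatorname{tr}(I-\tilde J)/d\in[0,m/d]$.

Next apply (21) to $F=\mathbb E_A[z^{(0)}p_1]$ and to $\tilde Ja=\mathbb E_A[z^{(0)}(a^\top z^{(1)})]$, differentiating only in $a$. Note that $\nabla_a(a^\top z^{(1)})=z^{(1)}+(p_0-p_1)a$. By (19), up to errors with expected squared Frobenius norm $o(d)$, the Jacobians are

$$\nabla_aF\simeq\mathbb E_A[p_1(p_1-p_2)]\,\tilde J=\mathsf e\,\tilde J,$$

$$\nabla_a(\tilde Ja)\simeq\tilde J-Fa^\top+\mathbb E_A[(a^\top z^{(1)})(p_1-p_2)]\,\tilde J\simeq(1-\mathsf k)\tilde J.$$

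In the last step we used that $z^{(1)}$ is independent of $x^{(1)}$, and that $\mathbb E\|Fa^\top\|_{\mathsf F}^2=O(1)$.

Consequently, the vector $\mathcal R=(1-\bar k)F-\bar e\tilde Ja$ satisfies $\mathbb E\|\nabla_a\mathcal R\|_{\mathsf F}^2=o(d)$. Because the law of $x_1$ is symmetric, $\mathcal R$ is odd in $a$. It therefore has mean zero given the other columns, and the Poincaré inequality yields $\mathbb E\|\mathcal R\|^2\to0$. Summing over the columns,

$$\mathbb E\|G-c_d\tilde JA\|_{\mathsf F}^2=o(d),\qquad c_d=\frac{\bar e}{1-\bar k}.$$

The sequence $c_d$ is bounded because $\delta<1$.

Substituting into (20) gives $\|\tilde J(I+c_dAA^\top)-I\|_{\mathsf F}^2=o(d)$ in probability. Hence $\|\tilde J-(I+c_d\Omega^2)^{-1}\|_{\mathsf F}^2=o(d)$ in probability, and also in mean, since both matrices are contractions. Finally,

$$\tilde\psi^\top B\tilde\psi=\mathbb E[z^{(0)\top}Bz^{(1)}\mid y,D,A]$$

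has, given $A$, mean $\operatorname{tr}(B\tilde J)$ and standard deviation at most $d\varpi$. This proves the lemma. ∎
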